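\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{myDef}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\title{\bf A sharp curvature threshold for the limit cycle of the hybrid pollution-control game with heterogeneous convex damages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies an $n$-player pollution-control differential game with a positive periodic self-purification rate, bounded emissions, strongly concave and possibly seasonal revenues, and heterogeneous convex damages. Heterogeneity is measured by an exponent $\kappa$. For smooth damages with positive second derivatives, $\kappa$ bounds the differences between the elasticities of those second derivatives. Let $\rho$ be the discount rate and $\bar\delta$ the mean self-purification rate. If $\kappa\le 1+\rho/\bar\delta$, then under every coalition structure the open-loop equilibrium is unique and converges exponentially to a unique limit cycle. This extends a theorem of Wu, Tur and Ye for three players with linear damages. The threshold is exact. For any such smooth damages that violate it, suitable seasonal quadratic revenues produce two periodic noncooperative equilibria from the same initial stock. A second construction shows that the constant cannot be raised even if revenues are independent of time. Finally, for linear damages, quadratic revenues and interior strategies, an algebraic criterion is given for the sustainably-cooperative optimality principle to be non-empty and strongly time-consistent.
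\end{abstract}

\section{Introduction}

The capacity of an ecosystem to absorb pollutants varies with the season. The natural long-run outcome of a pollution-control problem is then a cycle rather than a steady state. Such hybrid limit cycles were studied in optimal control by \citet{G22,G23}, and in a game with random duration by \citet{W23}. \citet{WTY} considered two farsighted players and one myopic player, with quadratic revenues, linear damages and a self-purification rate that alternates between two values. Their Theorem~1 states that, under each coalition structure and for interior strategies, the stock converges exponentially to a unique hybrid limit cycle. They name the $n$-player game as a subject for further work.

Linearity of the damages is essential to that argument. It makes the shadow prices independent of the stock, which therefore solves a scalar linear equation with a given periodic input. \citet{B25} exploit the same decoupling for general nonautonomous games that are linear in the state. Much of the literature on asymmetric countries, however, uses convex damages \citep{F11,SP23}. The stock and the shadow prices then form a coupled forward--backward system on an infinite horizon, and even uniqueness of the equilibrium is in question.

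Sufficient conditions for the asymptotic stability of open-loop equilibria have been obtained from vector Lyapunov functions \citep{HL84}, from strict diagonal concavity \citep{CH96}, and, in linear-quadratic games, from Riccati equations \citep{S26}. We are not aware of an earlier necessary and sufficient condition on the damages for the seasonal game. We address the following questions:

1. For which convex damages does every coalition structure lead to a unique equilibrium and a unique attracting cycle, whatever the revenues?

2. Can seasonal self-purification alone, without seasonal revenues, sustain several cycles?

3. In the linear model with $n$ players, when is the grand coalition stable over time?

The contributions are as follows.

1. Suppose that the curvatures of the damages are comparable with exponent $1+\rho/\bar\delta$ (Definition~\ref{def:comp}). Then uniqueness and exponential convergence hold for any number of players, any coalition structure and any strongly concave seasonal revenues, with emission bounds allowed to bind (Theorem~\ref{th:main}). The rate of convergence is at least that of the linear model. The condition always holds for polynomials of degree at most three with nonnegative coefficients.

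2. For smooth damages that are affine or have positive second derivative, the condition is also necessary for the conclusion to hold for all seasonal revenues (Theorem~\ref{th:nec} and Corollary~\ref{cor}). No larger exponent is valid for time-independent revenues either (Theorem~\ref{th:aut}).

3. For linear damages, quadratic revenues and interior strategies, stability of cooperation is decided by one inequality that does not involve the seasons (Proposition~\ref{prop}). It always holds in the three-player model of \citet{WTY}, which corrects two statements of that paper.

The proof of Theorem~\ref{th:main} uses three familiar devices: the comparison principle for cooperative systems \citep{Sm95}, a max-minus-min Lyapunov function as in consensus theory \citep{M04}, and integration of a variational estimate along a path of solutions \citep{LS98}. What is specific to this game is that emissions are nonnegative. The stock cannot fall faster than nature cleans it, and this limits how fast the ratios of the players' curvatures can oscillate.

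Section~2 describes the model and Section~3 characterizes the strategies. Section~4 proves the convergence theorem and its sharpness. Section~5 treats cooperation, Section~6 evaluates the criteria in an example, and Section~7 concludes.

\section{The model}

Let $N=\{1,\dots,n\}$, $n\ge2$. Player $i$ chooses a measurable emission rate $v_i(t)\in[0,b_i]$. The pollution stock obeys
\begin{equation}\label{eq:z}
\dot z=\sum_{i\in N}\xi_iv_i-\delta(t)z,\qquad z(0)=z_0\ge0,
\end{equation}
and player $i$ maximizes
\[
K_i(z_0,v)=\int_0^\infty e^{-\rho t}\big[R_i(t,v_i)-D_i(z)\big]\,dt .
\]
Here $b_i,\xi_i,\rho>0$. The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\delta$ is measurable and $T$-periodic, and $0<\delta_{\min}\le\delta\le\delta_{\max}<\infty$.
\item[(A2)] $R_i$ is bounded, measurable and $T$-periodic in $t$, and continuous in $v$. For some $\mu>0$, all the functions $v\mapsto R_i(t,v)+\mu v^2/2$ are concave.
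\item[(A3)] $D_i\in C^2[0,\infty)$ is convex and nondecreasing.
\end{itemize}
A myopic player has $D_i=0$. The model of \citet{WTY} has $n=3$, a two-valued $\delta$, $R_i=a_iv(b_i-v/2)$ and $D_i=q_iz$ with $q_3=0$. We write
\[
\Delta(t)=\int_0^t\delta(s)\,ds,\quad \Lambda(t)=\rho t+\Delta(t),\quad \bar\delta=\frac{\Delta(T)}T,\quad
\kappa_c=1+\frac\rho{\bar\delta}=\frac{\Lambda(T)}{\Delta(T)},
\]
and $x^\pm=\max(\pm x,0)$.

\begin{myDef}\label{def:comp}
Let $\kappa\ge0$. The damages are {\bf $\kappa$-comparable} if there are functions $\omega,g_1,\dots,g_n\ge0$ on $(0,\infty)$ such that, for every $i$,
\[
D_i''=\omega g_i,\qquad g_i(z)\text{ is nonincreasing},\qquad z^\kappa g_i(z)\text{ is nondecreasing}.
\]
\end{myDef}

The condition becomes weaker as $\kappa$ grows. The damage $D_S=\sum_{i\in S}D_i$ of a coalition has the same form, with $g_S=\sum_{i\in S}g_i$. Each $g_S$ is either identically zero or positive and locally Lipschitz, because $g_S(x')\le g_S(x)\le(x'/x)^\kappa g_S(x')$ for $x<x'$.

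\begin{remark}\label{rem:ex}
Damages of the form $q_iz+d_iD(z)$, with $d_i\ge0$ and a common convex $D$, are $0$-comparable. Nonnegative combinations of $1$, $z$ and powers $z^m$ with $2\le m\le2+\kappa$ are $\kappa$-comparable, with $\omega=z^\kappa$. Since $\kappa_c>1$, polynomials of degree at most three with nonnegative coefficients are always $\kappa_c$-comparable.
\end{remark}

We call the damages {\bf regular} if each $D_i$ is either affine, or of class $C^3$ with $D_i''>0$ on $(0,\infty)$. For the non-affine ones put
\[
\mathcal E_i(z)=\frac{zD_i'''(z)}{D_i''(z)},\qquad \kappa^*=\max_{i,j}\ \sup_{z>0}\big(\mathcal E_i(z)-\mathcal E_j(z)\big),
\]
with $\kappa^*=0$ if all damages are affine. Up to sign, $\mathcal E_i$ is the index of relative prudence of \citet{K90}.

\begin{remark}\label{rem:reg}
Regular damages with $\kappa^*\le\kappa$ are $\kappa$-comparable. Indeed, take $\omega(z)=\exp\int_1^z\max_i\mathcal E_i(x)\,dx/x$. For each non-affine $D_i$, the elasticity of $g_i=D_i''/\omega$ lies in $[-\kappa,0]$. For affine $D_i$ take $g_i=0$.
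\end{remark}

\section{Players' strategies under an arbitrary coalition structure}

A coalition structure $\pi$ is a partition of $N$. An \emph{equilibrium} under $\pi$ is an open-loop profile in which each $S\in\pi$ maximizes $\sum_{i\in S}K_i$, given the strategies of the other coalitions. Profiles that agree almost everywhere are identified. The results of this section use only (A1)--(A3).

\subsection{The canonical system}

Put $B=\sum_i\xi_ib_i$. Fix $M\ge B/\delta_{\min}$ at least as large as the initial stocks under consideration. Every solution of \eqref{eq:z} satisfies
\begin{equation}\label{eq:bounds}
z_0e^{-\Delta(t)}\le z(t)\le M .
\end{equation}
For $p\in\mathbb R$ define
\[
V_i(t,p)=\operatorname*{arg\,max}_{v\in[0,b_i]}\big[R_i(t,v)-\xi_ipv\big],\qquad F_S(t,p)=\sum_{i\in S}\xi_iV_i(t,p).
\]
By (A2), $V_i$ is measurable and periodic in $t$, and nonincreasing and $(\xi_i/\mu)$-Lipschitz in $p$. For a bounded function $f$ let
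\[
(Pf)(t)=\int_t^\infty e^{\Lambda(t)-\Lambda(s)}f(s)\,ds,\qquad h=P1 .
\]
Thus $Pf$ is the only bounded solution of $\dot p=(\rho+\delta)p-f$ on $[0,\infty)$.

\begin{lemma}\label{le:char}
A profile $v$ with stock $z$ is an equilibrium under $\pi$ if and only if $v_i(t)=V_i(t,p_S(t))$ a.e.\ for all $i\in S\in\pi$, where $p_S=P(D_S'(z))$. Hence equilibria correspond to the bounded solutions, with $z(0)=z_0$, of
\begin{equation}\label{eq:can}
\dot z=\sum_{S\in\pi}F_S(t,p_S)-\delta z,\qquad \dot p_S=(\rho+\delta)p_S-D_S'(z),\quad S\in\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $S$ replace $v_i$ by admissible controls $v_i+w_i$. The stock changes by $y$, where $\dot y=\sum_{i\in S}\xi_iw_i-\delta y$ and $y(0)=0$. Fubini's theorem gives
\begin{equation}\label{eq:fub}
\int_0^\infty e^{-\rho t}D_S'(z)y\,dt=\int_0^\infty e^{-\rho t}p_S\sum_{i\in S}\xi_iw_i\,dt .
\end{equation}
Put $G(w)=\int_0^\infty e^{-\rho t}\sum_{i\in S}[R_i(t,v_i+w_i)-R_i(t,v_i)-\xi_ip_Sw_i]\,dt$. Since $D_S$ is convex, the gain from $w$ is at most $G(w)$. Since the $R_i$ are concave, the gain from $\varepsilon w$, $0<\varepsilon<1$, is at least $\varepsilon G(w)-O(\varepsilon^2)$. So $S$ plays a best reply if and only if $G(w)\le0$ for all admissible $w$. This is the stated pointwise condition.
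\end{proof}

We continue each $D_S'$ affinely outside $[0,M]$, so that it is $C^1$, nondecreasing and Lipschitz on $\mathbb R$. System \eqref{eq:can} is then globally Lipschitz. Its solutions with $z(0)\in[0,M]$ are unaffected, since they satisfy \eqref{eq:bounds}.

\subsection{Comparison of solutions}

The difference $(y,r)=(\tilde z-z,\tilde p-p)$ of two solutions of \eqref{eq:can} satisfies
\begin{equation}\label{eq:lin}
\dot y=-\delta y-\sum_Sc_S(t)r_S,\qquad \dot r_S=(\rho+\delta)r_S-d_S(t)y,
\end{equation}
where $c_S$ and $d_S$ are difference quotients of $-F_S$ and $D_S'$. Below, \eqref{eq:lin} denotes any system of this form with bounded measurable coefficients $c_S,d_S\ge0$.

\begin{lemma}\label{le:sign}
Let $(y,r)$ solve \eqref{eq:lin}. If $y$ and all $r_S$ are nonnegative at $t_1$, then they are nonnegative on $[0,t_1]$, and $e^{\Delta}y$ is nonincreasing there.
\end{lemma}

\begin{proof}
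The functions $e^\Delta y$ and $e^{-\Lambda}r_S$ solve a linear system whose coefficients are all nonpositive. Picard iteration backward from $t_1$ therefore preserves nonnegativity. Consequently $(e^\Delta y)^{\cdot}=-e^\Delta\sum_Sc_Sr_S\le0$.
\end{proof}

\begin{lemma}\label{le:fin}
For $H>0$, $x\in[0,M]$ and $\theta\in\mathbb R^\pi$, system \eqref{eq:can} has exactly one solution on $[0,H]$ with $z(0)=x$ and $p(H)=\theta$. Moreover, for any $0\le x\le\tilde x$ there are infinite-horizon equilibria from $x$ and $\tilde x$ whose stocks satisfy
\begin{equation}\label{eq:contr}
0\le\tilde z(t)-z(t)\le e^{-\Delta(t)}(\tilde x-x),\qquad t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Solve \eqref{eq:can} backward from $(z(H),p(H))=(x_H,\theta)$. The map $x_H\mapsto z(0)$ is continuous. By Lemma~\ref{le:sign} its difference quotients are at least $e^{\Delta(H)}$, so it is an increasing bijection of $\mathbb R$. This proves the first claim. For two solutions with the same $\theta$, Lemma~\ref{le:sign} also gives \eqref{eq:contr} on $[0,H]$.

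Now take $\theta=0$. Then $0\le p_S\le D_S'(M)/\rho$, so the solutions are bounded and Lipschitz uniformly in $H$. Along a common sequence $H\to\infty$, the solutions from $x$ and $\tilde x$ converge locally uniformly to bounded solutions of \eqref{eq:can}. These are equilibria by Lemma~\ref{le:char}.
\end{proof}

Finite-horizon problems are thus always uniquely solvable. On the infinite horizon, the difficulty is that the price differences $r_S$ may keep opposite signs forever, so that Lemma~\ref{le:sign} never applies. The next lemma controls this situation.

\begin{lemma}\label{le:osc}
Let $(y,r)$ solve \eqref{eq:lin} on $[0,H]$ with $y(0)=0$. Suppose that $d_S(t)=w(t)m_S(t)$, where $w\ge0$ and each $m_S$ is positive, Lipschitz and nonincreasing. Put $u_S=e^{-\Lambda}r_S/m_S$. Then
\[
\Omega(t)=\max_S u_S(t)^++\max_Su_S(t)^-
\]
is nondecreasing on $[0,H]$.
\end{lemma}

\begin{proof}
With $\gamma_S=-\dot m_S/m_S\ge0$ we have, almost everywhere,
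\[
\dot u_S=\gamma_Su_S-e^{-\Lambda}wy .
\]
The last term does not depend on $S$. The function $\Omega$ is Lipschitz. Fix $t\in(0,H)$ at which it is differentiable and these equations hold. Let $S$ maximize and $S'$ minimize $u_\cdot(t)$.

Suppose $u_{S'}(t)\le0\le u_S(t)$. The function $\Omega-(u_S-u_{S'})$ is nonnegative and vanishes at $t$. Hence $\dot\Omega=\gamma_Su_S-\gamma_{S'}u_{S'}\ge0$ at $t$.

Suppose all components of $u(t)$ are positive. Then $y(t)\le0$, since otherwise Lemma~\ref{le:sign} would give $y(0)>0$. The function $\Omega-u_S$ is nonnegative and vanishes at $t$. Hence $\dot\Omega=\gamma_Su_S-e^{-\Lambda}wy\ge0$ at $t$. If all components are negative, apply this argument to $(-y,-r)$.
\end{proof}

\section{Dynamics of the state under an arbitrary coalition structure}

\subsection{Convergence to the limit cycle}

\begin{theorem}\label{th:main}
Assume (A1)--(A3), and let the damages be $\kappa_c$-comparable, where $\kappa_c=1+\rho/\bar\delta$. Then under every coalition structure $\pi$ there is exactly one equilibrium from each $z_0\ge0$. Exactly one initial stock gives a $T$-periodic equilibrium path $\bar z^\pi$, and every equilibrium path satisfies
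\begin{equation}\label{eq:rate}
|z^\pi(t)-\bar z^\pi(t)|\le|z_0-\bar z^\pi(0)|\,e^{-\Delta(t)},\qquad t\ge0 .
\end{equation}
The shadow prices and strategies differ from the periodic ones by $O(e^{-\Delta(t)})$.
\end{theorem}

\begin{proof}
Existence was shown in Lemma~\ref{le:fin}. Write $\kappa=\kappa_c$.

\medskip\noindent\textbf{Uniqueness for $z_0>0$:}

Let $(z,p)$ and $(\tilde z,\tilde p)$ be bounded solutions of \eqref{eq:can} from $z_0$. It suffices to show that $p(0)=\tilde p(0)$. Let $I$ be the set of $S\in\pi$ with $g_S>0$. For $S\notin I$ the damage $D_S$ is affine and $p_S=\tilde p_S$, so we may assume $I\ne\emptyset$.

Put $E_0(t)=\sum_SF_S(t,D_S'(0)h(t))$. Equilibrium prices are at least $D_S'(0)h$, so total equilibrium emissions are at most $E_0$. If $E_0=0$ a.e., uniqueness follows. We may therefore assume that the periodic function $E_0$ has positive mean.

\emph{Step 1: a path of solutions.} Fix $H\ge1$ and $0<\varepsilon\le1/H$. Let $F_S^\varepsilon$ be the convolution of $F_S$, in the variable $p$, with a smooth probability density supported in $[-\varepsilon,\varepsilon]$. It has the same bounds, monotonicity and Lipschitz constant as $F_S$, and $|F_S^\varepsilon-F_S|\le C\varepsilon$. Here and below, $c$ and $C$ are positive constants independent of $H$, $\varepsilon$ and the parameter $\lambda$ introduced next.

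The first claim of Lemma~\ref{le:fin} applies to the smoothed system. For $\lambda\in[0,1]$, let $(z^\lambda,p^\lambda)$ be its solution with
\[
z^\lambda(0)=z_0,\qquad p^\lambda(H)=(1-\lambda)p(H)+\lambda\tilde p(H).
\]
The backward flow is $C^1$ and $\partial z(0)/\partial x_H\ge1$. By the implicit function theorem, the solution is $C^1$ in $\lambda$. Its derivative $(y,r)$ solves \eqref{eq:lin} with
\[
c_S=-\partial_pF^\varepsilon_S(t,p_S^\lambda),\quad d_S=D_S''(z^\lambda),\quad y(0)=0,\quad r(H)=\tilde p(H)-p(H).
\]
For $S\notin I$ we have $r_S\equiv0$, and we drop these components. By \eqref{eq:bounds}, $0<z^\lambda\le M$.

\emph{Step 2: the variational estimate.} Let $E=\sum_{S\in\pi} F_S^\varepsilon(t,p^\lambda_S)$ and
\[
A(t)=\int_0^t(\dot z^\lambda/z^\lambda)^-\,ds=\Delta(t)-\int_0^t\min(\delta,E/z^\lambda)\,ds\le\Delta(t)-\frac1M\int_0^tE\,ds .
\]
The inequality uses $\delta\ge B/M\ge E/M$. For $t<t'$ we have $z^\lambda(t')\ge z^\lambda(t)e^{A(t)-A(t')}$. Definition~\ref{def:comp} then gives
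\[
g_S(z^\lambda(t'))\le e^{\kappa(A(t')-A(t))}g_S(z^\lambda(t)).
\]
Thus $m_S=g_S(z^\lambda)e^{-\kappa A}$ is nonincreasing, and Lemma~\ref{le:osc} applies with $w=\omega(z^\lambda)e^{\kappa A}$. For $S\in I$ it yields
\[
\frac{|r_S(0)|}{g_S(z_0)}\le\Omega(0)\le\Omega(H)\le2e^{\kappa A(H)-\Lambda(H)}\max_{S'\in I}\frac{|r_{S'}(H)|}{g_{S'}(M)} .
\]
The vector $r(H)$ is bounded independently of $H$. The function $\kappa\Delta-\Lambda$ is periodic, because $\kappa=\kappa_c$. Therefore
\begin{equation}\label{eq:r0}
|r_S(0)|\le C\exp\Big(-\frac\kappa M\int_0^HE\,dt\Big).
\end{equation}

\emph{Step 3: cumulative emissions grow linearly.} Variation of constants in the equation for $p^\lambda_S-D_S'(0)h$ gives
\[
|p_S^\lambda(t)-D_S'(0)h(t)|\le Ce^{-\rho(H-t)}+C\int_t^He^{-\rho(s-t)}z^\lambda(s)\,ds .
\]
Since $F_S$ is Lipschitz and $\varepsilon H\le1$, it follows that
\[
\int_0^HE\,dt\ge\int_0^HE_0\,dt-C-C\int_0^Hz^\lambda\,dt .
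\]
The state equation gives $\delta_{\min}\int_0^Hz^\lambda\,dt\le z_0+\int_0^HE\,dt$. Combining these inequalities, we get $\int_0^HE\,dt\ge cH-C$.

\emph{Step 4: the limits.} Insert this bound in \eqref{eq:r0} and integrate over $\lambda$. We obtain $|p^1(0)-p^0(0)|\le Ce^{-cH}$. Let $\varepsilon\to0$ with $H$ fixed. By Gronwall's inequality the backward flows converge uniformly in the terminal data. Since $x_H\mapsto z(0)$ has difference quotients at least $1$, the terminal stocks converge as well. By Lemma~\ref{le:fin}, the solutions for $\lambda=0$ and $\lambda=1$ therefore tend to $(z,p)$ and $(\tilde z,\tilde p)$ on $[0,H]$. Hence $|\tilde p(0)-p(0)|\le Ce^{-cH}$ for every $H\ge1$, and $\tilde p(0)=p(0)$.

\medskip\noindent\textbf{Uniqueness for $z_0=0$:}

Let $z,\tilde z$ be equilibrium paths from $0$. We claim that they are ordered on some half-line $[t_1,\infty)$. This is clear if one of them vanishes identically. Otherwise both are positive at some $t_1$, since a positive stock stays positive. By Lemma~\ref{le:char} their tails are equilibria of subgames starting at $t_1$. Our hypotheses are invariant under time shifts, so these equilibria are unique, and they are ordered by \eqref{eq:contr}.

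Say $\tilde z\ge z$ on $[t_1,\infty)$. Then also $\tilde p_S\ge p_S$ there. Lemma~\ref{le:sign}, applied at arbitrarily late times, shows that $e^\Delta(\tilde z-z)$ is nonnegative and nonincreasing on $[0,\infty)$. It vanishes at $0$, so $\tilde z=z$. The strategies then coincide by Lemma~\ref{le:char}.

\medskip\noindent\textbf{Convergence:}

Let $z(t;x)$ be the equilibrium path from $x$. By uniqueness, \eqref{eq:contr} holds for any two such paths. Hence $\Phi(x)=z(T;x)$ is a contraction of $[0,\infty)$ and has exactly one fixed point. Lemma~\ref{le:char} and periodicity give $z(t+T;x)=z(t;\Phi(x))$. So the path is $T$-periodic exactly when $\Phi(x)=x$, and \eqref{eq:rate} follows from \eqref{eq:contr}. The last assertion follows from $p_S=P(D_S'(z))$ and the Lipschitz continuity of $D_S'$ and $V_i$.
\end{proof}

For affine damages \eqref{eq:rate} is an equality, so the rate cannot be improved in general.

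\subsection{Necessity of the curvature condition}

\begin{theorem}\label{th:nec}
Fix $\rho$, the $\xi_i$, a rate $\delta$ satisfying (A1), and regular damages satisfying (A3) with $\kappa^*>\kappa_c$. There are bounds $b_i$ and revenues $R_i(t,v)=a_i(t)v(\beta_i(t)-v/2)$ satisfying (A2) for which the noncooperative game has two distinct $T$-periodic equilibrium paths with the same initial stock.
\end{theorem}

\begin{proof}
After relabelling, $\mathcal E_2-\mathcal E_1\ge k>\kappa_c$ on a neighborhood $J$ of some $z_*>0$. Put $\sigma=D_2''/D_1''$.

\emph{Step 1: an oscillating stock.} Split $[0,T]$ into $l$ equal intervals $I_j$. In each choose a subinterval $I_j'$ of relative length $\eta\in(0,1)$. Define $z$ by $z(0)=z_*$ and
\[
\frac{\dot z}z=(1-\eta)\Big(-\delta+\frac{\mathbf 1_{I_j'}}{|I_j'|}\int_{I_j}\delta\,ds\Big)\quad\text{on }I_j .
\]
Then $z=z_*$ at the endpoints of each $I_j$, so $z$ extends periodically. Also $|\log(z/z_*)|\le\delta_{\max}T/l$, so $z$ stays in $J$ for large $l$. The function $E=\dot z+\delta z$ is bounded, and $E\ge\eta\delta z\ge E_{\min}$ for some constant $E_{\min}>0$. Let $\ell=\log\sigma(z)$. Since $\dot\ell=(\mathcal E_2-\mathcal E_1)\dot z/z$, for small $\eta$ we have
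\begin{equation}\label{eq:var}
\int_0^T(\dot\ell)^-\,dt\ge k(1-\eta)\big(\Delta(T)-\eta T\delta_{\max}\big)>\Lambda(T).
\end{equation}

\emph{Step 2: a perturbation that moves two prices in opposite directions.} Consider smooth $T$-periodic functions $\alpha$ with values in $(0,1)$. The integral $\int_0^T\alpha\dot\ell\,dt$ is zero for constant $\alpha$. By \eqref{eq:var}, it is less than $-\Lambda(T)$ when $\alpha$ is close in $L^1$ to the indicator of $\{\dot\ell<0\}$. A convex combination gives an $\alpha$ for which it equals $-\Lambda(T)$. Put
\[
Q(t)=\exp\int_0^t\alpha\dot\ell\,ds,\qquad U=\alpha Qe^{-\ell},\qquad W=(1-\alpha)Q=Q-e^\ell U .
\]
Since $\dot Q=\dot\ell e^\ell U$, we have $\dot W=-\sigma(z)\dot U$. The functions
\[
r_1=e^\Lambda U>0,\qquad r_2=-e^\Lambda W<0,\qquad y_0=-e^\Lambda\dot U/D_1''(z)
\]
are bounded and $T$-periodic, and $\dot r_i=(\rho+\delta)r_i-D_i''(z)y_0$ for $i=1,2$. Thus $r_i=P(D_i''(z)y_0)$.

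For periodic $f$ we have $\sup|Pf|\le C\|f\|_{L^1(0,T)}$. Approximating $y_0$ in $L^1$, we obtain a smooth periodic $y$ with $y(0)=0$ and
\[
P(D_1''(z)y)>0>P(D_2''(z)y)\quad\text{at all times}.
\]
In particular $y\not\equiv0$. Let $\tilde z=z+\varepsilon y$, $p_i=P(D_i'(z))$ and $\tilde p_i=P(D_i'(\tilde z))$. For all small $\varepsilon>0$, the continuous periodic functions $\tilde p_1-p_1$ and $p_2-\tilde p_2$ are positive.

\emph{Step 3: the revenues.} For $j\ge3$ choose $b_j$ so that $\sum_{j\ge3}\xi_jb_j\le E_{\min}/2$. Take $a_j=1$ and a constant $\beta_j\ge b_j+\xi_j\sup\max(p_j,\tilde p_j)$. These players emit $b_j$ at both price paths.

Let $E_*=E-\sum_{j\ge3}\xi_jb_j$, $f=\dot y+\delta y$ and $L=1+\sup|f|$. Define
\[
\xi_1v_1=\xi_2v_2=\tfrac12E_*,\qquad \xi_1\tilde v_1=\tfrac12E_*-\varepsilon L,\qquad \xi_2\tilde v_2=\tfrac12E_*+\varepsilon(L+f).
\]
Fix $\varepsilon$ small enough that these controls are positive, and take $b_1,b_2$ above their suprema. The two profiles generate $z$ and $\tilde z$. For $i=1,2$ set
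\[
a_i=\frac{\xi_i(\tilde p_i-p_i)}{v_i-\tilde v_i},\qquad\beta_i=v_i+\frac{\xi_ip_i}{a_i}.
\]
These coefficients are periodic and bounded, and $a_i$ is bounded below by a positive constant. So (A2) holds. By construction $a_i(\beta_i-v_i)=\xi_ip_i$ and $a_i(\beta_i-\tilde v_i)=\xi_i\tilde p_i$. By Lemma~\ref{le:char}, both profiles are equilibria from $z_*$.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:nec}, together with Remark~\ref{rem:reg}, give a characterization.

\begin{corollary}\label{cor}
Let the damages be regular. For given $\rho$ and $\delta$, the conclusion of Theorem~\ref{th:main} holds for all emission bounds and all revenues satisfying (A2) if and only if $\kappa^*\le1+\rho/\bar\delta$. It holds in addition for all $\rho$ and $\delta$ if and only if $\kappa^*\le1$.
\end{corollary}

\subsection{Sharpness with time-independent revenues}

Theorem~\ref{th:nec} takes the damages and $\delta$ as given and uses seasonal revenues. If the damages and the shape of $\delta$ may be chosen, seasonal revenues are not needed.

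\begin{theorem}\label{th:aut}
Let $\rho,T,\bar\delta>0$ and $\kappa>1+\rho/\bar\delta$. There is a two-player game satisfying (A1)--(A3), with a continuous rate $\delta$ of mean $\bar\delta$, time-independent quadratic revenues and smooth $\kappa$-comparable damages, that has two distinct $T$-periodic noncooperative equilibrium paths with the same initial stock.
\end{theorem}

\begin{proof}
Take $\xi_1=\xi_2=1$. Emissions will be constant along the first path, and marginal damages will be constant along the second.

\emph{Step 1: the first path.} Let $\delta$ be continuous, positive and periodic with mean $\bar\delta$. Let it be strictly increasing on $[0,\tau]$ and strictly decreasing on $[\tau,T]$, for some $\tau\in(0,T)$. Let $z$ be the periodic solution of $\dot z=1-\delta z$, and recall that $\dot h=(\rho+\delta)h-1$. Both functions are $C^1$ and nonconstant. Denote their maxima and minima by $z_\pm$ and $h_\pm$.

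From $\int_0^T\delta z\,dt=T$ we get $z_+\ge1/\bar\delta$. Choose $\delta$ so that its integral over some interval of length $\eta$ is at least $\bar\delta T-\eta$. Then $z_-\le z_+e^{\eta-\bar\delta T}+\eta$. Since $\kappa\bar\delta T>\Lambda(T)$, a small $\eta$ gives
\begin{equation}\label{eq:ratio}
(z_+/z_-)^\kappa>e^{\Lambda(T)} .
\end{equation}

We claim that within a period $z_\pm$ and $h_\pm$ are attained at unique times $s_\pm$ and $t_\pm$, respectively, and that
\begin{equation}\label{eq:order}
0<s_+<t_-<\tau<s_-<t_+<T .
\end{equation}
The integral formulas for $z$ and $h$ show that $1/z$ and $1/h-\rho$ lie strictly between $\min\delta$ and $\max\delta$. So neither $z$ nor $h$ has a critical point at $0$ or $\tau$. At a maximum point $s$ of $z$ we have $\delta(s)=1/z_+$. If $s\in(\tau,T)$, then $\dot z>0$ just after $s$, which is impossible. Thus $s\in(0,\tau)$, and $s$ is unique because $\delta$ is strictly monotone there. In the same way $s_-\in(\tau,T)$. Considering the sign of $\dot h$ just before an extremum gives $t_-\in(0,\tau)$ and $t_+\in(\tau,T)$.

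Dividing the two equations by $z$ and $h$ and integrating shows that $1/z$ and $1/h-\rho$ both have mean $\bar\delta$. Hence $\delta(s_+)<\bar\delta<\delta(t_-)$ and $\delta(s_-)>\bar\delta>\delta(t_+)$. This proves \eqref{eq:order}.

\emph{Step 2: the second path and the revenues.} Let $y_0$ be the periodic function equal to $e^{\Delta(t_-)-\Delta(t)}$ on $[t_-,t_+)$ and to $-e^{\Delta(t_+)-\Delta(t)}$ on $[t_+,t_-+T)$. It jumps down by some $j_1>0$ at $t_+$ and up by some $j_2>0$ at $t_-$. For small $\gamma>0$ put
\[
f_1=\nu_1(h-h_++\gamma)^+,\qquad f_2=\nu_2(h_-+\gamma-h)^+,
\]
with $\nu_i>0$ chosen so that $\int_0^Tf_i\,dt=\gamma j_i$. All limits below are taken as $\gamma\to0$, and times are understood modulo $T$.

Let $L_\gamma$ be the measure of $\{h\ge h_+-\gamma/2\}$. Since $\dot h(t_+)=0$, we have $L_\gamma/\gamma\to\infty$. Therefore $\max f_1=\nu_1\gamma\le2j_1\gamma/L_\gamma\to0$. Define
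\[
R_1(v)=(h_+-\gamma)v+\frac{v-v^2/2}{\nu_1},\qquad R_2(v)=(h_-+\gamma)v-\frac{v^2}{2\nu_2},
\]
with $b_1=1$ and $b_2=\nu_2(h_-+\gamma)$. For small $\gamma$ we have $V_1(h)=1-f_1$ and $V_2(h)=f_2$. Moreover,
\begin{equation}\label{eq:flat}
V_1(p)=1\ \text{ for }p\le h_+-\gamma,\qquad V_2(p)=0\ \text{ for }p\ge h_-+\gamma .
\end{equation}

Let $\tilde z$ be the periodic stock generated by the emissions $1-f_1+f_2$. Then
\[
\tilde z(t)-z(t)=\int_{-\infty}^te^{\Delta(s)-\Delta(t)}(f_2-f_1)(s)\,ds .
\]
The supports of $f_1$ and $f_2$ shrink to $t_+$ and $t_-$. So $(\tilde z-z)/\gamma$ is bounded and tends to $y_0$ uniformly near $s_\pm$. By \eqref{eq:order}, $y_0(s_+)<0<y_0(s_-)$. Hence there is $c>0$ such that, for all small $\gamma$,
\begin{equation}\label{eq:inside}
z_-+c\gamma\le\tilde z\le z_+-c\gamma .
\end{equation}

\emph{Step 3: the damages.} Let $\varphi_-$ and $\varphi_+$ be smooth probability densities supported in $(z_-+c\gamma/2,z_-+c\gamma)$ and $(z_+-c\gamma,z_+-c\gamma/2)$. Put
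\[
\chi_-(t)=\int_{z(t)}^\infty\varphi_-(x)\,dx,\qquad\chi_+(t)=\int_0^{z(t)}\varphi_+(x)\,dx .
\]
The support of $\chi_\pm$ shrinks to $s_\pm$. Since $\dot z(s_\pm)=0$, we have $\gamma^{-1}\int_0^T\chi_\pm\,dt\to\infty$. Let $X_\pm>0$ be constants independent of $\gamma$, to be fixed below. Define $\lambda_\pm$ by $\lambda_\pm\int_0^T\chi_\pm\,dt=\gamma X_\pm e^{\Lambda(s_\pm)}$, so that $\lambda_\pm\to0$. Set
\[
\omega=\lambda_-\varphi_-+\lambda_+\varphi_+,\qquad g_1(x)=x^{-\kappa},\qquad g_2=1,\qquad D_i''=\omega g_i,
\]
with $D_i(0)=0$ and $D_i'=1$ on $[z_-+c\gamma,z_+-c\gamma]$. These damages are smooth, convex and $\kappa$-comparable, and they are increasing for small $\gamma$. By \eqref{eq:inside}, both shadow prices along $\tilde z$ equal $h$. So $\tilde z$ is an equilibrium path by Lemma~\ref{le:char}.

\emph{Step 4: the first path is also an equilibrium.} Uniformly in $t$,
\[
D_i'(z(t))=1+\lambda_+\big(g_i(z_+)+o(1)\big)\chi_+(t)-\lambda_-\big(g_i(z_-)+o(1)\big)\chi_-(t).
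\]
Let $p_i=P(D_i'(z))$. Then $(p_i-h)/\gamma$ is bounded, and near $t_\pm$ it converges uniformly to
\[
\psi_i(t)=e^{\Lambda(t)}\Big(X_+g_i(z_+)\sum_{m:\,s_++mT>t}e^{-m\Lambda(T)}-X_-g_i(z_-)\sum_{m:\,s_-+mT>t}e^{-m\Lambda(T)}\Big),
\]
where $m$ runs over the integers. By \eqref{eq:order}, $\psi_1(t_+)$ has the sign of $X_+z_+^{-\kappa}-X_-z_-^{-\kappa}$, and $\psi_2(t_-)$ has the sign of $X_+e^{-\Lambda(T)}-X_-$. By \eqref{eq:ratio} we can choose
\[
e^{\Lambda(T)}<X_+/X_-<(z_+/z_-)^\kappa ,
\]
and then scale both constants so that $\psi_1(t_+)<-2$ and $\psi_2(t_-)>2$.

For small $\gamma$, we now have $p_1\le h-\gamma$ on a fixed neighborhood of $t_+$. Outside it, $h$ stays a fixed distance below $h_+$, and $p_1=h+O(\gamma)$. Thus $p_1\le h_+-\gamma$ everywhere. Likewise $p_2\ge h_-+\gamma$ everywhere. By \eqref{eq:flat} and Lemma~\ref{le:char}, the constant profile $(1,0)$ is an equilibrium with stock $z$.

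Finally, $\tilde z-z$ changes sign by \eqref{eq:inside}. Moving the origin of time to one of its zeros gives the two paths the same initial stock.
\end{proof}

\section{Stability of cooperation}

Under the hypotheses of Theorem~\ref{th:main}, payoffs are uniquely defined in every subgame and under every coalition structure. Consider the subgame that starts at time $t$ on the cooperative trajectory. Let $J(t)$ be the payoff of the grand coalition, and $J_i(t)$ the payoff of player $i$ under $\{\{i\},N\setminus\{i\}\}$, both discounted to time $t$. The $n$-player form of the \emph{sustainably-cooperative optimality principle} of \citet{WTY} is
\[
Z(t)=\Big\{\zeta\in\mathbb R^n:\ \sum_i\zeta_i=J(t),\ \zeta_i\ge J_i(t)\text{ for all }i\Big\}.
\]
It is non-empty exactly when the surplus $SC(t)=J(t)-\sum_iJ_i(t)$ is nonnegative.

We use Petrosyan's notion of strong time-consistency as stated in \citet{WTY}. It requires every $Z(t)$ to be non-empty. It also requires that each $\zeta\in Z(0)$ admit an imputation distribution procedure $w$ with $\zeta=\int_0^\infty e^{-\rho s}w\,ds$ and
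\[
\int_0^te^{-\rho s}w\,ds+e^{-\rho t}Z(t)\subset Z(0)\quad\text{for all }t\ge0 .
\]

For linear damages these questions reduce to a static calculation. The reduction is the one used by \citet{B25}, and the calculation is of a type familiar from static models of agreements with transfers \citep{We09,FR10}.

\begin{proposition}\label{prop}
Let $R_i=a_iv(b_i-v/2)$ and $D_i=q_iz$, with constants $a_i>0$ and $q_i\ge0$. Put $q=\sum_iq_i$ and $k_i=\xi_i^2/(2a_i)$. Assume that strategies are interior, in the sense that $\xi_iqh(t)\le a_ib_i$ for all $i$ and $t$. Then
\[
SC(t)=\Theta\int_t^\infty e^{-\rho(s-t)}h(s)^2\,ds,\qquad
\Theta=\sum_{j\in N}k_j\Big[2\sum_{i\ne j}q_i^2-\Big(\sum_{i\ne j}q_i\Big)^2\Big].
\]
If $\Theta<0$, every $Z(t)$ is empty. If $\Theta\ge0$, the principle is strongly time-consistent. The latter is always the case when $n\le3$ or at most two of the $q_i$ are positive.
\end{proposition}

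\begin{proof}
Let $\hat q_j$ be the sum of the $q_i$ over the coalition containing $j$. Lemma~\ref{le:char} gives $v_j=b_j-\xi_j\hat q_jh/a_j$. Compared with $v_j=b_j$, this lowers revenue by $k_j\hat q_j^2h^2$ and the inflow of pollution by $2k_j\hat q_jh$. By \eqref{eq:fub}, applied in the subgame, the payoff of player $i$ is a term independent of $\pi$ plus
\[
\Big(2q_i\sum_jk_j\hat q_j-k_i\hat q_i^2\Big)\int_t^\infty e^{-\rho(s-t)}h^2\,ds .
\]
For the grand coalition the coefficients add up to $q^2\sum_jk_j$. For a single deviator $i$ the coefficient is $k_iq_i^2+2q_i(q-q_i)\sum_{j\ne i}k_j$. The factor of $k_j$ in the surplus is therefore
\[
q^2-q_j^2-2\sum_{i\ne j}q_i(q-q_i)=2\sum_{i\ne j}q_i^2-(q-q_j)^2 .
\]
This proves the formula. The factor is nonnegative whenever at most two of the $q_i$, $i\ne j$, are positive.

Let $\Theta\ge0$ and $\zeta\in Z(0)$. Write $\zeta_i=J_i(0)+\alpha_iSC(0)$ with $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. The functions $\zeta_i(t)=J_i(t)+\alpha_iSC(t)$ are bounded and Lipschitz. Following \citet{PZ03}, put $w_i=\rho\zeta_i-\dot\zeta_i$. Then $\int_0^te^{-\rho s}w_i\,ds=\zeta_i(0)-e^{-\rho t}\zeta_i(t)$. For any $\zeta'\in Z(t)$,
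\[
\int_0^te^{-\rho s}w_i\,ds+e^{-\rho t}\zeta_i'\ge J_i(0)+\alpha_i\big(SC(0)-e^{-\rho t}SC(t)\big)=J_i(0)+\alpha_i\Theta\int_0^te^{-\rho s}h^2\,ds .
\]
The right-hand side is at least $J_i(0)$, and the left-hand sides add up to $J(0)$. So the resulting vector belongs to $Z(0)$.
\end{proof}

\begin{remark}
In the model of \citet{WTY},
\[
\Theta=k_1q_2^2+k_2q_1^2+k_3(q_1-q_2)^2>0 .
\]
With interior strategies, their principle is thus always non-empty and strongly time-consistent. Their Proposition~1 instead imposes a seasonal condition. Its derivation uses $\int_t^\infty e^{-\rho s}f\,ds=e^{-\rho t}\int_0^\infty e^{-\rho s}f\,ds$ for periodic $f$, which is guaranteed only when $t$ is a multiple of $T$. Their argument against strong time-consistency treats $SC(0)-e^{-\rho t}SC(t)$ as an initial part of the integral defining $SC(0)$. This does not account for the restart of the deviation paths from the cooperative stock at time $t$.
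\end{remark}

\section{Numerical illustration}

The example of \citet{WTY} has $\rho=0.3$ and two seasons of equal length, with rates $0.45$ and $0.9$. Thus $\bar\delta=0.675$ and $\kappa_c=13/9$.

Give the farsighted players the damages $z^2$ and $z^m$, $m\ge2$, and add any number of myopic players. Then $\kappa^*=m-2$. By Corollary~\ref{cor}, uniqueness and convergence hold for all admissible revenues exactly when $m\le31/9$. A quadratic damage may therefore be combined with a cubic one, whereas a quartic one admits two cycles for suitable revenues. The quartic case is covered by Theorem~\ref{th:main} once $\rho\ge0.675$.

With the original linear damages, $(q_1,q_2,q_3)=(4,5,0)$ and $(k_1,k_2,k_3)=(0.009,0.02,0.06)$. Since $h\le4/3$, we have $\xi_iqh\le7.2<30\le a_ib_i$. Proposition~\ref{prop} applies and gives $\Theta=0.605$.

\section{Conclusion}

Convergence to a unique hybrid limit cycle extends from three players with linear damages to any number of players with strongly concave revenues and convex damages, provided the damages are comparable with exponent $1+\rho/\bar\delta$. For regular damages this condition is necessary and sufficient for the conclusion to hold for all seasonal revenues. The exponent remains optimal when self-purification is the only seasonal ingredient.

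Two questions are left open. The first is to characterize the admissible damages when revenues are time-independent and $\delta$ has exactly two regimes. There our condition is sufficient, but we have not shown it to be necessary. The second is to find an explicit counterpart of Proposition~\ref{prop} for convex damages.

\begin{thebibliography}{99}

\bibitem[Boucekkine et~al.(2025)]{B25} Boucekkine, R., Fabbri, G., Federico, S., Gozzi, F., Loch-Temzelides, T., Ricci, C. (2025). An integral transformation approach to differential games: a climate model application. arXiv:2501.01749.

\bibitem[Carlson and Haurie(1996)]{CH96} Carlson, D., Haurie, A. (1996). A turnpike theory for infinite-horizon open-loop competitive processes. \emph{SIAM Journal on Control and Optimization}, 34.

\bibitem[Fanokoa et~al.(2011)]{F11} Fanokoa, P.~S., Telahigue, I., Zaccour, G. (2011). Buying cooperation in an asymmetric environmental differential game. \emph{Journal of Economic Dynamics and Control}, 35, 935--946.

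\bibitem[Fuentes-Albero and Rubio(2010)]{FR10} Fuentes-Albero, C., Rubio, S.~J. (2010). Can international environmental cooperation be bought? \emph{European Journal of Operational Research}, 202.

\bibitem[Gromov et~al.(2022)]{G22} Gromov, D., Bondarev, A., Gromova, E. (2022). On periodic solution to control problem with time-driven switching. \emph{Optimization Letters}, 16.

\bibitem[Gromov et~al.(2023)]{G23} Gromov, D., Shigoka, T., Bondarev, A. (2023). Optimality and sustainability of hybrid limit cycles in the pollution control problem with regime shifts. \emph{Environment, Development and Sustainability}.

\bibitem[Haurie and Leitmann(1984)]{HL84} Haurie, A., Leitmann, G. (1984). On the global asymptotic stability of equilibrium solutions for open-loop differential games. \emph{Large Scale Systems}, 6.

\bibitem[Kimball(1990)]{K90} Kimball, M.~S. (1990). Precautionary saving in the small and in the large. \emph{Econometrica}, 58.

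\bibitem[Lohmiller and Slotine(1998)]{LS98} Lohmiller, W., Slotine, J.-J.~E. (1998). On contraction analysis for non-linear systems. \emph{Automatica}, 34.

\bibitem[Moreau(2004)]{M04} Moreau, L. (2004). Stability of continuous-time distributed consensus algorithms. \emph{43rd IEEE Conference on Decision and Control}.

\bibitem[Petrosjan and Zaccour(2003)]{PZ03} Petrosjan, L., Zaccour, G. (2003). Time-consistent Shapley value allocation of pollution cost reduction. \emph{Journal of Economic Dynamics and Control}, 27.

\bibitem[Smith(1995)]{Sm95} Smith, H.~L. (1995). \emph{Monotone Dynamical Systems}. American Mathematical Society.

\bibitem[Su and Parilina(2023)]{SP23} Su, S., Parilina, E.~M. (2023). Can partial cooperation between developed and developing countries be stable? \emph{Operations Research Letters}, 51.

\bibitem[Sun et~al.(2026)]{S26} Sun, J., Wu, H., Yuan, L. (2026). Turnpike property of nonzero-sum linear-quadratic differential games. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 32, article 16.

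\bibitem[Weikard(2009)]{We09} Weikard, H.-P. (2009). Cartel stability under an optimal sharing rule. \emph{The Manchester School}, 77.

\bibitem[Wu et~al.(2023)]{W23} Wu, Y., Tur, A., Wang, H. (2023). Sustainable optimal control for switched pollution-control problem with random duration. \emph{Entropy}, 25.

\bibitem[Wu et~al.(2025)]{WTY} Wu, Y., Tur, A., Ye, P. (2025). Sustainable cooperation on the hybrid pollution-control game with heterogeneous players. arXiv:2504.12059.

\end{thebibliography}

\end{document}
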